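# Generic Detectability and Isolability of Topology Failures Beyond Identical Linear Subsystems: Antimatroids and a Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network of identical linear subsystems with generic weights, detectability and isolability of link failures are decided by distances to the sensors and one integer, the transfer index. Here outputs are compared from a common initial state. This paper determines what remains of that theory for more general subsystems. For arbitrary real analytic subsystems, the failures that a sensor can tell apart are described by an antimatroid on the links, rooted at the sensor. Conversely, every rooted antimatroid on every digraph is realized by heterogeneous quadratic subsystems with linear couplings and outputs. We also characterize the antimatroids realized by heterogeneous linear subsystems and, on trees directed towards the sensor, by identical subsystems. Finally, for identical quadratic subsystems of unrestricted order on $N$ nodes, any substitute for the transfer index needs $2^{N^2-O(N\log N)}$ bits in the worst case. A table of all answers has at most $2^{N^2}$ bits, while $\lceil\log_2(N+1)\rceil$ bits suffice in the linear case.

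**Index Terms.** Failure detectability and isolability, generic property, antimatroid, nonlinear networked system, lower bound.

## I. Introduction

Power grids, communication networks and multi-agent systems can lose links during operation, and usually only a few of their nodes are measured. Before a diagnosis algorithm is designed, one should know which losses affect the measurements at all, and which affect them in the same way.

These questions have mostly been studied for linear subsystems. Rahimian and Preciado [2] related jumps in output derivatives to the distance between a failed link and a sensor. Battistelli and Tesi [3] described the initial states that hide a topology change, and Patil *et al.* [4] treated heterogeneous descriptor subsystems. Fattore and Valcher [5] recently studied discernibility modulo synchronization. For nonlinear networks, Sharf and Zelazo [6] designed controllers that expose link faults of passive agents under connectivity assumptions. Identifiability of nonlinear networks is studied in [7], [8].

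The closest work is that of Zhang, Xia, Zhang and Shang [1], on identical linear subsystems with generic weights. They attach a transfer index $r_{\max}$ to the subsystem. They prove that a failure is generically detectable exactly when the ending node of a failed link has a path of length less than $r_{\max}$ to a sensor [1, Theorem 2]. Using paths, they also show that pairwise disjoint failures are isolable as soon as each is detectable [1, Proposition 6 and Corollary 2].

However, these arguments do not show which conclusions are due to the subsystems being identical and linear. We show that the statement on disjoint failures holds for all analytic subsystems. Apart from two elementary rules, it is the only law that does. The description by distances and a short index fails almost as badly as possible. The contributions are as follows.

1) For arbitrary analytic subsystems, generic indistinguishability at a sensor is described by a rooted antimatroid (Theorem 1). Equivalently, it obeys three rules (Proposition 1).

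2) For any finite set of ordered tree patterns, we construct quadratic subsystems that, on every digraph, reveal exactly the links covered by initial parts of these patterns (Theorem 2). This is the main technical result.

3) The three rules are complete on every digraph when subsystems may differ. We also give exact characterizations for heterogeneous linear subsystems, and for identical subsystems on trees directed towards the sensor (Theorem 3).

4) There are $2^{N^2-O(N\log N)}$ topologies on $N$ nodes, all with the same distances to the sensor, on which generic detectability of one fixed link can be prescribed arbitrarily by choosing identical quadratic subsystems (Theorem 4). The subsystem depends on $N$ and on the prescription, and its order is not restricted.

Section II formulates the problem. Section III derives the general rules, and Section IV gives the construction. Sections V and VI contain the characterizations and the lower bound. Examples and conclusions follow.

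*Notations:* For a set $X$, we write $X+e$ for $X\cup\{e\}$ and $X-e$ for $X\setminus\{e\}$. The operator $J$ is integration from $0$ to $t$. We put $\Delta(\zeta_1,\dots,\zeta_m)=\prod_{i<j}(\zeta_i-\zeta_j)^2$. Empty products equal $1$.

## II. Problem Formulation and Preliminaries

### A. Preliminaries

Digraphs $\mathcal G=(\mathcal V,\mathcal E)$ may have self-loops but no parallel links. A link $(u,v)$ starts at $u$ and ends at $v$. A set $X\subseteq\mathcal E$ is *$s$-rooted* if the ending node of each of its links has a path to $s$ within $X$, possibly of length zero.

An *antimatroid* [9], [10] on $\mathcal E$ is a family $\mathcal A$ of subsets that contains $\emptyset$, is closed under union, and in which every nonempty member $X$ has an element $e$ with $X-e\in\mathcal A$. We do not require $\mathcal E\in\mathcal A$. Each member has a *feasible ordering*, that is, an ordering whose initial segments all belong to $\mathcal A$. We call $\mathcal A$ $s$-rooted if all its members are. The *kernel* $K(X)$ is the largest member of $\mathcal A$ contained in $X$.

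### B. Detectability and Isolability

Consider the networked system
$$\dot x_i=f_i(x_i)+\sum_{(j,i)\in\mathcal E}w_{ij}\,g_{ij}(x_i,x_j),\qquad y_i=h_i(x_i),\tag{1}$$
where all maps are real analytic on Euclidean spaces and the weights are free real parameters. We also write $w_e$ for the weight of link $e$. The subsystems are *identical* if $f_i,g_{ij},h_i$ do not depend on $i,j$. They are *quadratic* if (1) has the form
$$\dot x_i=f_i(x_i)+B_i\sum_{(j,i)\in\mathcal E}w_{ij}\Gamma_jx_j,\qquad y_i=C_ix_i,\tag{2}$$
with each $f_i$ a polynomial map of degree at most two. They are *linear* if, moreover, $f_i(x_i)=A_ix_i$. The model of [1] is the identical linear case.

A *failure* $F\subseteq\mathcal E$ sets the weights of its links to zero. The next definition extends those of [1] to (1).

**Definition 1.** Write $F\sim_sF'$ if, for all weights and every common initial state, the failures $F$ and $F'$ give the same output $y_s$ near $t=0$. For a sensor set $\mathcal S$, the two failures are *generically distinguishable* if $F\not\sim_sF'$ for some $s\in\mathcal S$. A failure is *generically detectable* if it is generically distinguishable from $\emptyset$. A set $\{F_1,\dots,F_r\}$ is *generically isolable* if $\emptyset,F_1,\dots,F_r$ are pairwise generically distinguishable.

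If $F\not\sim_sF'$, then for some initial state, some derivative of the output difference at $t=0$ is a nonzero polynomial in the weights. The outputs therefore differ for almost all weights, which justifies the word "generically".

Our problem is to determine which relations $\sim_s$ occur.

## III. Rules Valid for All Subsystems

**Theorem 1.** For system (1) and each node $s$, there is a unique antimatroid $\mathcal A_s$ on $\mathcal E$ whose kernel $K_s$ satisfies
$$F\sim_sF'\iff K_s(\mathcal E\setminus F)=K_s(\mathcal E\setminus F').\tag{3}$$
This antimatroid is $s$-rooted. Moreover, $K_s(X)$ is the set of links whose single failure is generically detectable from $s$ in the network $(\mathcal V,X)$.

*Proof:* Let $L_0$ be the Lie derivative along the uncoupled vector field. For $e=(j,i)$, let $L_e$ be the Lie derivative along $g_{ij}(x_i,x_j)\,\partial/\partial x_i$. The $k$th derivative of $y_s$ is
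$$\Big(L_0+\sum_ew_eL_e\Big)^kh_s=\sum_\nu w^\nu Y_{k,\nu}(x),$$
where $\nu$ ranges over nonnegative integer vectors indexed by $\mathcal E$. With $1_e$ the unit vector of $e$,
$$Y_{k+1,\nu}=L_0Y_{k,\nu}+\sum_{e\in\operatorname{supp}\nu}L_eY_{k,\nu-1_e}.\tag{4}$$

Call $\nu$ *active* if $Y_{k,\nu}\not\equiv0$ for some $k$. Let $\mathcal A_s$ consist of all unions of supports of active vectors, including the empty union. A failure deletes exactly the terms whose supports it meets. Since outputs are analytic in $t$, we have $F\sim_sF'$ exactly when $\mathcal E\setminus F$ and $\mathcal E\setminus F'$ contain the same active supports. This is (3).

Let $\nu\ne0$ be active, and take the least $k$ with $Y_{k,\nu}\not\equiv0$. Then $k\ge1$, and (4) shows that some $\nu-1_e$ is active. Repeating this step gives an ordering of $\operatorname{supp}\nu$ whose initial segments lie in $\mathcal A_s$. For a union of supports, concatenate such orderings and delete repetitions. Hence $\mathcal A_s$ is an antimatroid.

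If $Y_{k,\nu}\not\equiv0$, then $\operatorname{supp}\nu$ is $s$-rooted, and $Y_{k,\nu}$ depends only on the states of nodes that reach $s$ within $\operatorname{supp}\nu$. This follows from (4) by induction on $k$. Indeed, $L_0$ introduces no new node, while $L_{(j,i)}$ annihilates functions independent of $x_i$ and introduces at most the node $j$. So $\mathcal A_s$ is $s$-rooted.

Finally, $K_s(X-e)\ne K_s(X)$ exactly when $e\in K_s(X)$. Together with (3), this gives the last assertion and uniqueness. $\square$

**Lemma 1.** Let $K$ be the kernel of an antimatroid and let $F_1\cap F_2=\emptyset$. If $K(X\setminus F_1)=K(X\setminus F_2)$, then both equal $K(X)$.

*Proof:* Suppose that a feasible ordering of $K(X)$ meets $F_1\cup F_2$. Let $e$ be the first such element, say $e\in F_1$. The initial segment ending at $e$ avoids $F_2$. Thus $e$ belongs to $K(X\setminus F_2)$ but not to $K(X\setminus F_1)$, a contradiction. $\square$

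Taking $X=\mathcal E$ at each sensor extends [1, Proposition 6].

**Corollary 1.** For system (1) and any sensor set, a set of pairwise disjoint failures is generically isolable if and only if each of them is generically detectable.

Theorem 1 can be restated in terms of failures alone. The proof below is the standard passage between antimatroids and anti-exchange closure operators [9].

**Proposition 1.** An equivalence relation $\sim$ on subsets of $\mathcal E$ has the form (3) for an $s$-rooted antimatroid if and only if it obeys the following rules.

- **(R1)** If $F\sim F'$, then $F\cup F''\sim F'\cup F''$ for every $F''$.
- **(R2)** If $e\ne e'$ and $F+e\sim F+e'$, then $F+e\sim F$.
- **(R3)** If the ending node of $e$ has no path to $s$ within $\mathcal E\setminus F$, then $F+e\sim F$.

*Proof:* *Necessity:* Rule (R1) follows from $K(X\setminus F'')=K(K(X)\setminus F'')$. Rule (R2) follows from Lemma 1, and (R3) from rootedness.

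*Sufficiency:* By (R1), each class is closed under union, so the class of $F$ has a largest member $\operatorname{cl}F$. If $F\subseteq F'$, then $\operatorname{cl}F\cup F'\sim F'$, so $\operatorname{cl}F\subseteq\operatorname{cl}F'$. Thus $\operatorname{cl}$ is a closure operator. The complements of its closed sets form a union-closed family that contains $\emptyset$ and satisfies (3). Its members are $s$-rooted by (R3).

Let $F\ne\mathcal E$ be closed, and choose $e\notin F$ with $\operatorname{cl}(F+e)$ minimal. If this closure contained some $e'\notin F+e$, minimality would give $F+e'\sim F+e$. Then (R2) would give $e\in\operatorname{cl}F=F$. Hence $F+e$ is closed, which is the remaining antimatroid axiom. $\square$

Rule (R2) is the single-link case of Corollary 1, applied to the network left after $F$. The equivalence of detectability and isolability observed in [1] is therefore an instance of the anti-exchange axiom.

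## IV. Subsystems with Prescribed Detectable Links

### A. Tree Patterns

To treat identical and heterogeneous subsystems together, give each network node a *type* from a finite set. Nodes of the same type carry the same $(f,B,\Gamma,C)$.

A *pattern* $T$ is a tree on nodes $0,1,\dots,k$, with $k\ge1$ and root $0$. Each node $j\ge1$ has a parent $\pi(j)<j$, and each node $j$ has a type $\tau(j)$. For $a\le j$, let $T(a,j)$ consist of $a$ and its descendants with index at most $j$.

An *occurrence of $T(a,j)$ at $v$* is a type-preserving map $\varphi:T(a,j)\to\mathcal V$ such that:

- $\varphi(a)=v$;
- $(\varphi(i),\varphi(\pi(i)))\in\mathcal E$ for every $i\ne a$;
- nodes with the same parent have distinct images.

The occurrence *uses* the links in the second condition. Let $\Lambda_T(a,j,v)$ be the set of links used by occurrences at $v$ of the trees $T(a,i)$, $a\le i\le j$. The links in $\Lambda_T(0,k,s)$ are *covered* by $T$ at $s$.

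**Theorem 2.** For every finite set of patterns, there are quadratic subsystems, one for each type, with the following property. In every typed digraph and for every node $s$, a single link is generically detectable from $s$ if and only if one of the patterns covers it at $s$. All solutions of these networks are polynomials in $t$.

With one type, a path pattern with $r_{\max}<\infty$ links reproduces the distance criterion of [1]. Branching patterns make a link depend on parts of the network that lie on none of its paths to the sensor.

The difficulty is that an uncovered link must have no effect for *any* initial state. No state can be assumed to start at zero, and testing whether a link is present can itself reveal that link.

### B. Signals and Gates

We add state variables one at a time. The derivative of each will depend only on variables added earlier, at the same node or at its in-neighbors. Solutions are therefore polynomial in $t$, even on digraphs with cycles.

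A *signal* $p$ is an affine function of the state of one type of subsystem. It comes with an assigned *degree* $D$, which bounds its degree in $t$ in every network. Its *value* is the constant $\langle p\rangle=p^{(D)}$. We write $p(v)$ for the signal at node $v$.

Initially each subsystem has one state $z$, with $\dot z=0$. We write $z_v$ for $z(v)$. The signals $z$ and $1$ have degree zero. Further signals come from three operations.

*Combination.* Take a linear combination of signals of the same type and degree.

*Reception.* Let $p$ be a signal of type $\theta'$ and degree $D$ that is linear in the state. Add to type $\theta$ a state $q$ with
$$\dot q(v)=\sum_u w_{vu}\,p(u),$$
summed over the in-neighbors $u$ of type $\theta'$. This uses one new coupling channel, whose row of $\Gamma$ is nonzero only for type $\theta'$ and whose column of $B$ is nonzero only for type $\theta$. The signal $q$ has degree $D+1$ and value $\sum_uw_{vu}\langle p(u)\rangle$.

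*Gate.* Let $r,q$ be signals of the same type, with degrees $D,D'$. Add states $\xi_1,\dots,\xi_D$ and $\eta_D,\dots,\eta_0$ with
$$\dot\xi_l=\xi_{l-1},\qquad \dot\eta_l=\eta_{l+1}+(-1)^l\binom Dl\,r\,\xi_{D-l},\tag{5}$$
where $\xi_0=q$ and $\eta_{D+1}=0$. Put $r\triangleright q=\eta_0$.

All three operations preserve the form (2). Below, $\delta$ denotes the difference between two runs with the same initial state and possibly different weights.

**Lemma 2.** The signal $r\triangleright q$ can be assigned degree $D'+2D+1$, and then has value $\langle r\rangle\langle q\rangle$. If $\delta r=0$, then
$$\delta(r\triangleright q)=\langle r\rangle\,J^{2D+1}\delta q.\tag{6}$$

*Proof:* Let $\partial=d/dt$. By (5),
$$\partial^{D+1}\eta_0=\sum_{l=0}^D(-1)^l\binom Dl\partial^{D-l}\big(r\,\partial^l\xi_D\big).$$
On a product, write $\partial=\partial_1+\partial_2$, with $\partial_i$ acting on the $i$th factor. The sum is $(\partial-\partial_2)^D=\partial_1^D$ applied to $r\xi_D$. Hence
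$$\partial^{D+1}\eta_0=\langle r\rangle\,\xi_D.\tag{7}$$
Since $\partial^D\xi_D=q$, the first assertion follows.

If $\delta r=0$, then $\delta\xi_l=J^l\delta q$ and
$$\delta\eta_0=\sum_l(-1)^l\binom DlJ^{l+1}\big(r\,J^{D-l}\delta q\big)=O(t^{D+1}).$$
Taking differences in (7) and integrating $D+1$ times gives (6). $\square$

Thus a gate blocks changes in $q$ completely when $\langle r\rangle=0$, whatever the lower coefficients of $r$ are.

The gate $1\triangleright q$ is an integrator, which raises the degree and keeps the value. We can therefore multiply values by gates, equalize degrees by integrators, and add. It follows that *every polynomial in the values of given signals of one type is the value of a signal built from them*. If the given signals have $\delta=0$, so does the new one.

**Remark 1.** Replacing derivatives by iterated integrals, as in (7), is familiar from algebraic identification [11]. Cancelling unknown register contents is in the spirit of Ben-Or and Cleve [12]. The states $z$ serve as node identifiers, as random initial features do in graph neural networks [13]. The sums of squared Vandermonde products below generalize Hankel determinants of moments.

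### C. The Construction

Fix a pattern $T$ and drop the subscript from $\Lambda_T$. Let $\mathrm{Ch}(a,j)$ be the set of children of $a$ with index at most $j$. For $a=k,\dots,0$, and for each $a$ in the order $j=a,\dots,k$, we build signals of type $\tau(a)$:
$$m_{b,j,\alpha}\quad(b\in\mathrm{Ch}(a,j),\ 0\le\alpha\le2k),\qquad\text{and}\qquad p_{a,j}.$$
All inductions below follow this order.

We first specify the values. Fix a network node $v$ of type $\tau(a)$, and let $\mathcal N_b$ be its set of in-neighbors of type $\tau(b)$. For $b\in\mathrm{Ch}(a,j)$, define recursively
$$c_{b,j}(\zeta)=\sum_{(u_d)}\Delta\big((z_{u_d})_d,\zeta\big)\prod_d\mu_{d,j-1}(u_d),\tag{8}$$
$$\mu_{b,j}(u)=w_{vu}\,c_{b,j}(z_u)\,\langle p_{b,j}(u)\rangle,\qquad u\in\mathcal N_b.\tag{9}$$
In (8), $d$ ranges over $\mathrm{Ch}(a,j-1)\setminus\{b\}$ and $u_d$ over $\mathcal N_d$. If there is no such $d$, then $c_{b,j}=1$. The required values are
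$$\langle m_{b,j,\alpha}(v)\rangle=\sum_{u\in\mathcal N_b}\mu_{b,j}(u)\,z_u^\alpha,\tag{10}$$
$$\langle p_{a,j}(v)\rangle=\sum_{(u_b)}\Delta\big((z_{u_b})_b\big)\prod_b\mu_{b,j}(u_b).\tag{11}$$
In (11), $b$ ranges over $\mathrm{Ch}(a,j)$ and $u_b$ over $\mathcal N_b$. If $\mathrm{Ch}(a,j)=\emptyset$, we take $p_{a,j}=1$. Otherwise we perform Steps 1–3 for each $b\in\mathrm{Ch}(a,j)$, and then Step 4.

*Step 1.* Expand $\Delta$ in (8) into monomials. It has degree at most $2k$ in each argument. So the coefficient of $\zeta^\gamma$ in $c_{b,j}$ is a fixed polynomial in the values of the signals $m_{d,j-1,\alpha}$. From those signals, build $r_0,\dots,r_{2k}$ of a common degree $D$ such that $c_{b,j}(\zeta)=\sum_\gamma\langle r_\gamma\rangle\zeta^\gamma$.

*Step 2.* For $0\le\beta\le4k$, apply $4k$ successive gates to $p_{b,j}$ in type $\tau(b)$. Let $\beta$ of them be $z\triangleright(\cdot)$ and the others $1\triangleright(\cdot)$. Receive the result in type $\tau(a)$ as $q_\beta$. The $q_\beta$ have a common degree, and
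$$\langle q_\beta(v)\rangle=\sum_{u\in\mathcal N_b}w_{vu}z_u^\beta\langle p_{b,j}(u)\rangle.$$

*Step 3.* Set $m_{b,j,\alpha}=\sum_{\gamma=0}^{2k}r_\gamma\triangleright q_{\alpha+\gamma}$. Lemma 2 gives (10).

*Step 4.* Expanding $\Delta$ shows that (11) is a fixed polynomial in the values (10). Build $p_{a,j}$ from the $m_{b,j,\alpha}$ accordingly.

None of these steps depends on the network.

**Lemma 3.** i) If $\langle p_{a,j}(v)\rangle\ne0$ in some run, then $T(a,j)$ occurs at $v$.

ii) If $c_{b,j}(\zeta)\ne0$ in some run, there are pairwise distinct nodes $u_d\in\mathcal N_d$, for $d\in\mathrm{Ch}(a,j-1)\setminus\{b\}$, such that $z_{u_d}\ne\zeta$ and $T(d,j-1)$ occurs at $u_d$.

iii) Fix pairwise distinct numbers $z_u$, $u\in\mathcal V$, and an occurrence $\varphi$ of $T(a,j)$ at $v$. Then $\langle p_{a,j}(v)\rangle$ is a nonzero polynomial in the weights, and it involves the weight of every link used by $\varphi$.

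*Proof:* A nonzero term of (11) has distinct $u_b$ and nonzero $\langle p_{b,j}(u_b)\rangle$. By induction, $T(b,j)$ occurs at $u_b$. Joining these occurrences at $v$ proves i). The same argument applied to (8) proves ii).

For iii), induction shows that $c_{b,j}(z_u)$, (9) and (11) are polynomials in the weights with nonnegative coefficients. Thus no terms cancel. For $b\in\mathrm{Ch}(a,j)$ and $b\le i\le j$, the map $\varphi$ restricts to an occurrence of $T(b,i)$. Hence $\langle p_{b,i}(\varphi(b))\rangle$ is a nonzero polynomial.

Induction on $i$, using the term $u_d=\varphi(d)$ in (8), now shows that $c_{b,i}(z_{\varphi(b)})$ and $\mu_{b,i}(\varphi(b))$ are nonzero. So the term $u_b=\varphi(b)$ of (11) is a nonzero polynomial multiple of
$$\prod_bw_{v\varphi(b)}\langle p_{b,j}(\varphi(b))\rangle.$$
By induction, this product involves every link used by $\varphi$. $\square$

**Lemma 4.** Let two runs have the same initial state, and let their weights differ only on a link $e\notin\Lambda(a,j,v)$. Then $\delta m_{b,j,\alpha}(v)=0$ for all $b\in\mathrm{Ch}(a,j)$ and all $\alpha$, and $\delta p_{a,j}(v)=0$.

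*Proof:* By Step 4, it suffices to treat $m_{b,j,\alpha}$. Since $\Lambda(a,j-1,v)\subseteq\Lambda(a,j,v)$, induction and Step 1 give $\delta r_\gamma(v)=0$. Thus $c=c_{b,j}$ is the same in both runs, and (6) applies. If $c$ is the zero polynomial, we are done. Assume it is not. We need two inclusions.

*(a) Every link $(u,v)$ with $u\in\mathcal N_b$ belongs to $\Lambda(a,j,v)$.* Choose $\zeta$ with $c(\zeta)\ne0$, and take the nodes $u_d$ of Lemma 3 ii). For the children $d<b$, restrict their occurrences to $T(d,b-1)$ and join them at $v$. This gives an occurrence of $T(a,b-1)$. If $u=u_d$ for some $d<b$, it already uses $(u,v)$. Otherwise, mapping $b$ to $u$ extends it to an occurrence of $T(a,b)$ that uses $(u,v)$.

*(b) If $u\in\mathcal N_b$ and $c(z_u)\ne0$, then $\Lambda(b,j,u)\subseteq\Lambda(a,j,v)$.* Let $\psi$ be an occurrence of $T(b,i)$ at $u$, with $b\le i\le j$. Lowering $i$ without changing this tree, we may assume that $i$ is one of its nodes. Every $d\in\mathrm{Ch}(a,i)\setminus\{b\}$ then satisfies $d<i$ and
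$$T(d,i)=T(d,i-1)\subseteq T(d,j-1).$$
Lemma 3 ii), with $\zeta=z_u$, gives occurrences of these trees at distinct in-neighbors of $v$ other than $u$. Joined with $\psi$, they form an occurrence of $T(a,i)$ at $v$.

By (a), the weights $w_{vu}$, $u\in\mathcal N_b$, agree in the two runs. Step 2 and (6) give
$$\delta q_\beta(v)=J^{4k+1}\sum_{u\in\mathcal N_b}w_{vu}z_u^\beta\,\delta p_{b,j}(u).$$
Step 3 and (6) then give
$$\delta m_{b,j,\alpha}(v)=J^{2D+4k+2}\sum_{u\in\mathcal N_b}w_{vu}z_u^\alpha\,c(z_u)\,\delta p_{b,j}(u).$$
In each term, either $c(z_u)=0$, or $\delta p_{b,j}(u)=0$ by (b) and induction. $\square$

*Proof of Theorem 2:* Perform the construction for each pattern. Let type $\theta$ output the signals $p_{0,j}$, $j\ge1$, of all patterns whose root has type $\theta$, with any constant terms removed. If there is no such pattern, let its output be zero.

By Lemma 4, the failure of an uncovered link never changes $y_s$. If $e$ is covered, Lemma 3 iii) gives an initial state for which a derivative of $y_s$ is a polynomial in the weights involving $w_e$. Setting $w_e=0$ changes this polynomial, so $e$ is generically detectable. $\square$

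## V. Conditions for Realizability

An *in-tree* is a tree with all links directed towards its root $s$. An $s$-rooted antimatroid on an in-tree is *invariant* if, with each member, it contains every $s$-rooted subtree isomorphic to that member as a rooted tree.

**Theorem 3.** Let $\mathcal G$ be a digraph and $s$ one of its nodes.

i) Every $s$-rooted antimatroid on $\mathcal E$ equals $\mathcal A_s$ for some heterogeneous quadratic subsystems. Consequently, an equivalence relation on failures equals $\sim_s$ for some system (1) if and only if it obeys (R1)–(R3).

ii) Let $\mathcal G$ be an in-tree with root $s$. An $s$-rooted antimatroid equals $\mathcal A_s$ for some identical subsystems if and only if it is invariant. These subsystems can be chosen quadratic.

iii) A family $\mathcal A$ equals $\mathcal A_s$ for some heterogeneous linear subsystems if and only if it consists of all unions of link sets of walks in $\mathcal W$, for some finite set $\mathcal W$ of walks ending at $s$ that is closed under taking final segments.

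*Proof:* i) Let $\mathcal A$ be given, with kernel $K$. Give each node its own type. For each nonempty member of $\mathcal A$, choose a feasible ordering $e_1,\dots,e_k$ and form a pattern as follows. The root has type $s$. Node $j$ has the type of the starting node of $e_j$, and its parent is an earlier pattern node whose type is the ending node of $e_j$. Such a node exists because $\{e_1,\dots,e_j\}$ is $s$-rooted.

Siblings have distinct types, since they correspond to distinct links with the same ending node. Hence $T(0,j)$ occurs in $(\mathcal V,X)$ exactly when $e_1,\dots,e_j\in X$, and then it uses exactly these links. The covered links of $(\mathcal V,X)$ therefore form $K(X)$. Theorems 1 and 2 give $K_s=K$. The second assertion follows from Theorem 1 and Proposition 1.

ii) A set $X$ belongs to $\mathcal A_s$ exactly when all its links are generically detectable in $(\mathcal V,X)$. For identical subsystems, this depends only on the rooted isomorphism class of $X$. Invariance is therefore necessary.

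Conversely, use the patterns of part i) with a single type. In an in-tree every occurrence is injective, because the branches below distinct children of a node are disjoint. The links used by an occurrence thus form a copy of a member of $\mathcal A$, which belongs to $\mathcal A$ by invariance. Again the covered links of $(\mathcal V,X)$ form $K(X)$.

iii) For linear subsystems, write $Y_{k,\nu}=\sum_uY_{k,\nu,u}x_u$. Then (4) becomes
$$Y_{k+1,\nu,u}=Y_{k,\nu,u}A_u+\sum_{v:\,(u,v)\in\operatorname{supp}\nu}Y_{k,\nu-1_{(u,v)},v}B_v\Gamma_u.$$
Call $(\nu,u)$ active if some $Y_{k,\nu,u}$ is nonzero. If $\nu=0$, this forces $u=s$. If $\nu\ne0$, the least such $k$ gives an active pair $(\nu-1_{(u,v)},v)$. Iterating produces a walk to $s$ with link set $\operatorname{supp}\nu$, and the link set of each final segment is an active support. Choose one such walk for each active support, and include its final segments. This gives $\mathcal W$.

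Conversely, for each walk $v_k\to\dots\to v_0=s$ in $\mathcal W$, place a new state $\xi_j$ at $v_j$. Using separate channels, set $\dot\xi_j=w_{v_jv_{j+1}}\xi_{j+1}$ for $j<k$ and $\dot\xi_k=0$. Include $\xi_0$ in $y_s$. The active supports are exactly the link sets of the final segments. $\square$

Dropping either hypothesis of [1] alone already produces every abstract antimatroid on a suitable set of links.

**Corollary 2.** Let $\mathcal B$ be an antimatroid on $[m]=\{1,\dots,m\}$, with kernel $K$. There is a network with a sensor $s$ and designated links $e_1,\dots,e_m$ such that
$$\{e_i:i\in I\}\sim_s\{e_i:i\in I'\}\iff K([m]\setminus I)=K([m]\setminus I').$$
The subsystems can be chosen heterogeneous and linear. They can also be chosen identical and quadratic.

*Proof:* For the linear case, take a bidirectional star with center $s$ and leaves $1,\dots,m$, and put $e_i=(s,i)$. For each feasible ordering $i_1,\dots,i_l$ in $\mathcal B$, put the walk $s\to i_l\to s\to\dots\to i_1\to s$ and its final segments in $\mathcal W$. Apply Theorem 3 iii).

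For the identical case, start with a path $v_m\to\dots\to v_0=s$. For each $i\in[m]$, attach at $v_{i-1}$ a path directed towards it whose far end $u_i$ has depth $m+1$. Call this in-tree $R$. The two branches at each branching node are nonisomorphic, so $R$ has no nontrivial rooted automorphism. Let $e_i$ join a new leaf to $u_i$.

Take all $s$-rooted subsets of $R$, together with the sets $R\cup\{e_i:i\in I\}$ for $I\in\mathcal B$. This family is an antimatroid. It is invariant, because rooted isomorphisms preserve depth and any automorphism of $R$ is the identity. Apply Theorem 3 ii).

In both cases, after the failure indexed by $I$, the designated links in the kernel are those indexed by $K([m]\setminus I)$. They determine the whole kernel, since no other link has failed. $\square$

## VI. A Lower Bound for Transfer Indices

Fix $N$ nodes, a sensor $s$ and a link $e^*$. For a subsystem $\Sigma$ placed at every node, let $\chi_\Sigma(\mathcal G)\in\{0,1\}$ indicate whether $e^*$ is a generically detectable link of $\mathcal G$. An *index* for a class of subsystems assigns to each $\Sigma$ a bit string that determines the function $\chi_\Sigma$. We impose no limit on the cost of computing or using it.

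For linear subsystems, $\min\{r_{\max},N\}$ is an index by [1, Theorem 2], and it has $\lceil\log_2(N+1)\rceil$ bits. For any class, the table of $\chi_\Sigma$ is an index with $2^{N^2}$ bits.

**Theorem 4.** For all sufficiently large $N$, there are a sensor $s$, a link $e^*$ and a family $\mathbb G$ of $2^{N^2-O(N\log N)}$ digraphs on the same $N$ nodes, all containing $e^*$, with the following properties.

i) Each node has the same distance to $s$ in all members of $\mathbb G$. For the ending node of $e^*$, this distance is $4$.

ii) For every $\mathbb H\subseteq\mathbb G$, there is a quadratic subsystem $\Sigma$ such that $\{\mathcal G\in\mathbb G:\chi_\Sigma(\mathcal G)=1\}=\mathbb H$.

Hence every index for quadratic subsystems of unrestricted order needs $2^{N^2-O(N\log N)}$ bits in the worst case. Moreover, for some such $\Sigma$, every Boolean circuit of fan-in two computing $\chi_\Sigma$ has at least $2^{N^2-O(N\log N)}$ gates.

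*Proof:* Put $\ell=\lceil\log_2N\rceil$ and $M=N-2\ell-7$. Besides $s$, use the following nodes.

- Five nodes form a path $u_5\to u_4\to\dots\to u_1\to s$. Put $e^*=(u_5,u_4)$.
- There are $\ell+1$ *sources*, with no incoming links.
- There are $\ell$ *markers*. Marker $i$ receives links from the first $i$ sources.
- There are $M$ *core* nodes. Each receives links from all sources and from a fixed subset of the markers. Distinct core nodes have distinct subsets.

Every source, marker and core node has a link to $s$. Links among core nodes, including self-loops, are arbitrary. This gives $2^{M^2}$ digraphs, which satisfy i).

Let $U(\mathcal G)$ be the rooted tree whose nodes are the walks of length at most four ending at $s$. The parent of a walk is obtained by deleting its first link. Such unfoldings are standard for anonymous networks [14].

We claim that the unlabeled tree $U(\mathcal G)$ determines $\mathcal G$. At depth at most three, the number of children of a walk is the in-degree of its starting node. Below the root, that node is a core node exactly when this number exceeds $\ell$. Among the children of a core node, in-degree $i\in\{1,\dots,\ell\}$ identifies marker $i$. So core nodes at depths one and two are identified by their marker subsets. Every core node appears at depth one, and its core in-neighbors appear as its children. This proves the claim.

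Each tree has at most $N^5$ nodes. Hence at least $2^{M^2}/N^5=2^{N^2-O(N\log N)}$ of the digraphs have trees of one common size. Let $\mathbb G$ be this family.

For $\mathcal G\in\mathbb G$, form a one-type pattern $T_{\mathcal G}$. Number the nodes of $U(\mathcal G)$ with parents before children, and add one last node as a child of the walk $u_4\to\dots\to s$. Mapping each walk to its starting node, and the last node to $u_5$, shows that $T_{\mathcal G}$ covers $e^*$ in $\mathcal G$.

Suppose that $T_{\mathcal G}$ covers $e^*$ in $\mathcal G'\in\mathbb G$. The only walk from $u_5$ to $s$ has length five, and only the last pattern node has depth five. So the whole pattern occurs in $\mathcal G'$. Send each node of $U(\mathcal G)$ to the image of its path to the root. This map into $U(\mathcal G')$ preserves parents, and it is injective because siblings have distinct images. The two trees have equal size, so they are isomorphic, and $\mathcal G'=\mathcal G$.

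Theorem 2, applied to $\{T_{\mathcal G}:\mathcal G\in\mathbb H\}$, now proves ii).

There are thus at least $2^{|\mathbb G|}$ different functions $\chi_\Sigma$, which gives the bound on indices. There are $2^{O(L\log(L+N))}$ circuits with at most $L$ gates on $N^2$ inputs. The usual counting argument gives $L=\Omega(|\mathbb G|/N^2)$ for some $\chi_\Sigma$. $\square$

Theorem 4 keeps the identical subsystems, linear couplings, linear outputs and independent weights of [1]. The only change is that $Ax_i$ becomes a polynomial of degree two.

## VII. Examples

**Example 1 (dependence between two links entering the sensor).** Let nodes $1$ and $2$ have constant scalar states, and let $e_i=(i,s)$ have weight $w_i$. Give the sensor node the dynamics
$$\dot r=w_1x_1,\quad\dot q=w_2x_2,\quad\dot\xi=q,\quad\dot\eta_1=-rq,\quad\dot\eta_0=\eta_1+r\xi,\qquad y=\eta_0.$$
Then $y(0)$ and $\dot y(0)$ do not depend on the weights, and
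$$\ddot y=w_1x_1\Big(\xi(0)+q(0)t+\tfrac12w_2x_2t^2\Big).$$
Hence $\mathcal A_s=\{\emptyset,\{e_1\},\{e_1,e_2\}\}$. Although $e_2$ enters the sensor directly, it is detectable only while $e_1$ is intact. By Theorem 3 iii), no linear subsystems behave this way on this digraph. Degree two is therefore needed in Theorem 3 i).

**Example 2 (the tree assumption cannot simply be dropped).** Take nodes $s,u$, links $(s,s)$ and $(u,s)$, and identical subsystems $(f,g,h)$. Suppose that $(u,s)$ is undetectable when it is the only link. Then
$$\frac{\partial L_f^kh}{\partial x}(x_s)\,g(x_s,x_u)\equiv0\qquad\text{for all }k.$$
Setting $x_u=x_s$ shows, by induction on $k$, that the self-loop is also undetectable when it is the only link. The antimatroid $\{\emptyset,\{(s,s)\}\}$ is rooted and closed under isomorphism, but identical subsystems do not realize it on this digraph.

## VIII. Conclusions

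For analytic networked systems, the generic indistinguishability relations at one sensor are exactly those given by rooted antimatroids. The equivalence in [1] between detectability and isolability of disjoint failures therefore holds in full generality, and together with (R1) and (R3) it exhausts the general laws. The transfer index has no comparable extension. For identical quadratic subsystems, the worst-case length of an index matches that of the full table of answers, up to lower-order terms in the exponent.

Two questions remain. We have not characterized the antimatroids of identical subsystems on general digraphs, where Example 2 shows that further constraints appear. Also, the subsystems constructed here are special and of very high order. The lower bound leaves room for short criteria when the order is bounded or the subsystem is chosen generically.
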